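\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Error Correcting Output Codes with Second-Order Correlation: A Sharp Threshold for Exponential Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds are presented that show how far the exponential error bounds for error-correcting output codes (ECOC) extend to correlated base classifiers. The known bound assumes Bahadur's second-order model with one correlation coefficient. We consider the maximum entropy model, which exists for every feasible correlation matrix. For weakly dependent classifiers with error rate $p$, we find a sharp threshold $\chi_c(p)$ on the largest eigenvalue of that matrix. Below it, every exponential bound for independent classifiers survives with an explicit loss in the exponent. Above it, codes of length $n$ and linear distance can suffer error $\Omega(1/n)$ under every decoder. For $p\le 0.16$ the threshold lies inside the range of correlations allowed by the known bound. We also construct a degenerate maximum entropy ensemble with error $\Omega(1/n)$ and no positive correlations.
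\end{abstract}

\section{Introduction}

An error-correcting output code (ECOC) reduces a problem with $C$ classes to $n$ binary problems \cite{db}. The classes are the rows of a binary matrix $M$, and one base classifier is trained for each column. A decoder turns the $n$ predictions into a class, usually by choosing the nearest row in Hamming distance. Guruswami and Sahai \cite{gs} bounded the resulting error by a multiple of the average bit error, and Nguyen et al.\ \cite{nguyen} gave bounds that decay exponentially in $n$. More recently, Kumoi et al.\ \cite{kumoi} found error exponents for soft outputs with Gaussian noise, and Balasubramanian et al.\ \cite{bpk} used Ising models to aggregate dependent binary predictions.

Let $L_i=1$ if the $i$th classifier errs and $L_i=0$ otherwise. Let $e_i=\E L_i$, let $\bar e$ be the average of the $e_i$, and set
\[
\sigma_i^2=e_i(1-e_i),\quad Z_i=\frac{L_i-e_i}{\sigma_i},\quad c_{ij}=\E Z_iZ_j .
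\]
We write $R=(c_{ij})$ for the correlation matrix and $\pi$ for the law of independent errors with rates $e_i$. Throughout, $M$ has $C\ge2$ rows and minimum row distance at least $2rn$, where $r>0$ is fixed. The classification error rate is denoted by $\Err$. Our starting point is the following result.

\begin{theorem}[\cite{nguyen}]\label{th:old}
Fix $\bar e<r$ and use Hamming decoding. If $L$ has law $\pi$, then $\Err\le\lambda^n$, where $\lambda=(\bar e/r)^r\exp(r-\bar e)$. The error also decays exponentially if all $e_i=\bar e$ and $L$ has law
\begin{equation}\label{eq:bahadur}
\mu=\Big(1+c\sum_{i<j}Z_iZ_j\Big)\pi,\qquad c\ge0 .
\end{equation}
\end{theorem}

The second statement rests on a formula of Kaniovski and Zaigraev \cite{kz}. Its scope is narrow, since (\ref{eq:bahadur}) is a probability law only under the Bahadur bound \cite{bahadur}, which reads $c\le(2+o(1))/n$. To treat larger or unequal correlations without adding higher-order structure, the standard choice is the law of \emph{maximum entropy} with the given $e_i$ and $c_{ij}$. When that law is strictly positive, it is the multiplicative analogue of (\ref{eq:bahadur}), namely the Ising model
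\begin{equation}\label{eq:ising}
\mu=\mathcal N^{-1}\exp\Big(a\cdot Z+\tfrac12Z^TJZ\Big)\pi ,
\end{equation}
where $J$ is symmetric with zero diagonal. Conversely, (\ref{eq:ising}) is the unique entropy maximizer for its own moments. Indeed, any other law $\nu$ with the same moments satisfies
\begin{equation}\label{eq:gibbs}
H(\nu)<-\E_\nu\log\mu=H(\mu).
\end{equation}

In this paper we determine how much correlation Theorem~\ref{th:old} tolerates in this model.

\begin{definition}\label{de:regular}
An \emph{ensemble} assigns to each class a maximum entropy law of $L$, with rates $e_i$ that do not depend on the class. It has \emph{level} $\chi\ge1$ if $R\preceq\chi I$ for each class. It is \emph{regular} if, for a constant $K\ge1$ independent of $n$, all of its laws satisfy (a) or all satisfy (b).
\begin{itemize}
\item[(a)] \emph{Weak correlation:} $|c_{ij}|\le K/n$ for $i\ne j$, and $R\succeq I/K$.
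\item[(b)] \emph{Weak coupling:} the law has the form (\ref{eq:ising}) with $\sum_j|J_{ij}|\le K$ and $|J_{ij}|\le\epsilon$ for all $i,j$, where $\epsilon=\epsilon_n\to0$.
\end{itemize}
\end{definition}

Condition (a) involves only the measured correlations, on the scale of the Bahadur bound. Condition (b) also covers sparse interaction graphs whose degrees grow arbitrarily slowly. Both allow arbitrary signs.

We take the classes to be equally likely. A decoder may be randomized and may know the ensemble. Fix $0<p<1/2$, put $q=1-p$, and define
\begin{equation}\label{eq:threshold}
\alpha=\frac{2pq}{q-p}\log\frac qp,\qquad \chi_c=\frac1{1-\alpha},\qquad \beta=1-\frac1\chi .
\end{equation}

\begin{theorem}[Main Result]\label{th:main}
Fix $\chi\ge1$, and set
\[
\theta=1-\frac\beta\alpha,\qquad \kappa=\frac{(\chi-\chi_c)\,pq}{(q-p)^2}.
\]
\begin{enumerate}
\item Upper Bound: Let $\chi<\chi_c$. For every regular ensemble of level $\chi$ with all $e_i\in[p,1/2)$, and every decoder,
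\[
\Err\le\Err_0^{\,\theta}\exp(o(n)),
\]
where $\Err_0$ is the error of the same decoder under $\pi$. In particular, Hamming decoding has $\Err\le\lambda^{\theta n}\exp(o(n))$ if $\bar e<r$.
\item Lower Bound: Let $\chi>\chi_c$. For every $M$ there is an ensemble of level $\chi$, satisfying both (a) and (b), with all $e_i=p$ and all $c_{ij}\ge0$, on which every decoder has
\[
\Err\ge\Big(1-\frac1C\Big)\frac{\kappa-o(1)}{n}.
\]
\item Uniform Correlation: Let $\chi>\chi_c$ and $p<r$. For the ensemble with all $e_i=p$ and $c_{ij}=(\chi-1)/(n-1)$ for $i\ne j$, Hamming decoding has $\Err=(\kappa+o(1))/n$.
\end{enumerate}
\end{theorem}

When $\bar e<r$, Chebyshev's inequality gives $\Err\le\chi/(4n(r-\bar e)^2)$ for any law with $R\preceq\chi I$. Above the threshold, then, the absence of higher-order interactions improves the worst case by at most a constant factor. Moreover, $\chi_c<3$ for $p\le0.16$. For $\chi_c<\chi<3$, the very same rates and correlations give exponential decay in the model (\ref{eq:bahadur}) and error $\Theta(1/n)$ in the model (\ref{eq:ising}).

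The closest earlier work comes from neuroscience. Maximum entropy models with a fixed uniform correlation are known to become bimodal \cite{macke}. Di Carlo et al.\ \cite{dicarlo1,dicarlo2} showed by a saddle-point calculation that the mean-field solution of the uniform (Curie--Weiss) model has a largest susceptibility, which is $4pq\chi_c$ in our notation. They found numerically that a second mode appears beyond it, and saw similar behavior in low-rank models. Thus the constant $\chi_c$ and the mechanism behind part 3 are theirs; Lemma~\ref{le:cw} gives a proof and the mass of the second mode. Our main contributions are that \emph{no} regular correlation pattern breaks down before $\chi_c$, and that no code or decoder avoids the breakdown after it. Part 1 includes low-temperature models that lie outside spectral conditions for concentration such as that of \cite{ekz}.

\section{Weakly Coupled Base Classifiers}\label{se:coupled}

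In this section $\chi<\chi_c$, and $\mu$ is a law of the form (\ref{eq:ising}) with rates $e_i\in[p,1/2)$ and $R\preceq\chi I$. We assume $\sum_j|J_{ij}|\le K$ and $|J_{ij}|\le\epsilon\le1$. Implied constants depend only on $p$, $\chi$ and $K$. The following theorem compares $\mu$ with independent errors on all events at once.

\begin{theorem}\label{th:transfer}
For every $B\subseteq\{0,1\}^n$,
\[
\mu(B)\le\pi(B)^\theta\exp\big(O(\epsilon^{1/4}n)\big).
\]
\end{theorem}

We need three lemmas, which are proved in the appendix. Let $D$ denote relative entropy, and set
\[
F_b(y)=D(y\|p)-\frac{b\,(y-p)^2}{2pq},\qquad 0\le y\le1 .
\]
The first lemma is the entropy form \cite{ow} of the Kearns--Saul inequality \cite{ks}.

\begin{lemma}\label{le:ks}
We have $F_\alpha(y)=F_\alpha(1-y)\ge0$, with zeros only at $p$ and $q$. Moreover, $\alpha$ lies in $(0,1)$ and increases with $p$.
\end{lemma}

The second is a discrete Cram\'er--Rao inequality. It bounds the couplings by the correlations and needs no high-temperature assumption.

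\begin{lemma}\label{le:cr}
We have $a_i=O(\epsilon)$ and $J\preceq I-R^{-1}+O(\epsilon)I$.
\end{lemma}

The third uses a covering of the top eigenspace of $J$, a device familiar from mean-field approximation \cite{bm}.

\begin{lemma}\label{le:cell}
Every nonempty $B$ has a nonempty subset $B'$ such that, with $w=\E_\pi[Z\mid B']$,
\[
\mu(B)\le\pi(B')\exp\Big(\frac\beta2|w|^2+O(\epsilon^{1/4}n)\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:transfer}]
Take $B'$ from Lemma~\ref{le:cell}. Put $y_i=\pi(L_i=1\mid B')$, so that $w_i=(y_i-e_i)/\sigma_i$. Since $\pi$ is a product law,
\begin{equation}\label{eq:super}
-\log\pi(B')=D\big(\pi(\cdot\mid B')\,\|\,\pi\big)\ge\sum_iD(y_i\|e_i).
\end{equation}
By Lemma~\ref{le:ks}, applied with each $e_i\ge p$ in place of $p$, the right side is at least $\alpha|w|^2/2$. Hence
\[
\pi(B')\exp(\beta|w|^2/2)\le\pi(B')^{1-\beta/\alpha}\le\pi(B)^\theta .\qedhere
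\]
\end{proof}

For each class, apply Theorem~\ref{th:transfer} to the set of error vectors on which the decoder fails, conditioning on the decoder's randomness if it has any. Averaging with the concavity of $t\mapsto t^\theta$ proves part 1 of Theorem~\ref{th:main} under condition (b).

\section{Weakly Correlated Base Classifiers}

We now assume nothing about the couplings. The next theorem shows that (a) implies (b) below the threshold, which completes the proof of part 1. It also justifies in this range the mean-field inversion formula of Kappen and Rodr\'iguez \cite{kr}.

\begin{theorem}\label{th:inverse}
Let $\chi<\chi_c$ and $e_i\in[p,1/2)$. Let $R=(c_{ij})$ be symmetric with unit diagonal and satisfy
\begin{equation}\label{eq:R}
|c_{ij}|\le K/n\ \ (i\ne j),\qquad I/K\preceq R\preceq\chi I .
\end{equation}
Put $K_0=K+K^3$. For $n\ge n_0(p,\chi,K)$ there is a law of the form (\ref{eq:ising}) with rates $e_i$, correlation matrix $R$, and $|J_{ij}|\le2K_0/n$.
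\end{theorem}

The proof uses the following self-improving estimate, which is proved in the appendix.

\begin{lemma}\label{le:apriori}
Let $\chi<\chi_c$. Suppose that a law of the form (\ref{eq:ising}) has rates in $[p,1/2)$, satisfies (\ref{eq:R}), and has $|J_{ij}|\le2K_0/n$. Then for $i\neq j$ we have $|(R^{-1})_{ij}|\le K_0/n$ and
\[
J_{ij}=-(R^{-1})_{ij}+O(n^{-11/10}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:inverse}]
The matrices $R_s=I+s(R-I)$, $0\le s\le1$, all satisfy (\ref{eq:R}). Let $\mathcal S$ be the set of $s$ for which the conclusion holds with $R_s$ in place of $R$. Then $0\in\mathcal S$. The set $\mathcal S$ is closed, because by Lemma~\ref{le:cr} the parameters $(a,J)$ stay in a compact set.

The Jacobian of the map from $(a,J)$ to the moments $(\E Z_i,\E Z_iZ_j)$, $i<j$, is the covariance matrix of these statistics. It is invertible, since the law is positive and the functions $1$, $Z_i$, $Z_iZ_j$ are linearly independent. So a solution at $s\in\mathcal S$ extends continuously to nearby values of $s$. For $n\ge n_0$, Lemma~\ref{le:apriori} gives $|J_{ij}|\le1.5K_0/n$ at $s$, so the nearby values also belong to $\mathcal S$. Thus $\mathcal S$ is open in $[0,1]$, and $1\in\mathcal S$.
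\end{proof}

\section{Equally Correlated Base Classifiers}

We turn to the lower bounds. They are built from blocks of classifiers with a common correlation.

\begin{definition}
For $N>\chi$, let $\nu_N$ be the maximum entropy law on $\{0,1\}^N$ with all rates $p$ and all pairwise correlations $c=(\chi-1)/(N-1)$. Let $Y$ be the fraction of the $N$ classifiers that err.
\end{definition}

The correlation matrix of $\nu_N$ has eigenvalues $\chi$ and $1-c$. The next lemma, proved in the appendix, says that the coupling stops growing at $\chi_c$. Any further variance is supplied by a rare phase in which the error rate is $q$.

\begin{lemma}\label{le:cw}
The law $\nu_N$ has the form (\ref{eq:ising}) with $J_{ij}=b_N/N$ for $i\neq j$, where $b_N\to b:=\min(\beta,\alpha)$. Uniformly over the possible values $y$ of $Y$,
\begin{equation}\label{eq:ldp}
\nu_N(Y=y)=\exp(-NF_b(y)+o(N)).
\end{equation}
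If $\chi>\chi_c$, then for every fixed $0<t<(q-p)/2$, both $N\nu_N(|Y-p|>t)$ and $N\nu_N(|Y-q|\le t)$ tend to $\kappa$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}, part 3]
Take $N=n$ and a small $t<r-p$. Hamming decoding can fail only if $Y\ge r$, so $\Err\le(\kappa+o(1))/n$.

Conversely, let $A$ be the set of columns in which the true row differs from some fixed other row, so that $|A|\ge2rn$. Given $Y$, the errors form a uniformly random set of size $nY$. If $|Y-q|\le t$, then by Chebyshev's inequality more than half of $A$ is in error with probability $1-o(1)$. The other row is then strictly nearer than the true one.
\end{proof}

\subsection{Arbitrary Decoders}

A decoder that knows $\nu_n$ might recognize the rare phase and undo it. To prevent this, we place the block so that the rare phase of one class looks like the usual phase of another.

Suppose that two rows differ exactly on $A$ and that both classes have error law $\mu$. The error vector $\ell$ for one class produces the same predictions as $\ell\oplus1_A$ for the other. Hence, for every decoder, the two conditional error rates add up to at least
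\begin{equation}\label{eq:overlap}
\sum_\ell\min\{\mu(\ell),\mu(\ell\oplus1_A)\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}, part 2]
Form $\lfloor C/2\rfloor$ disjoint pairs of classes, and give any remaining class the law $\pi$. Consider a pair whose rows differ on $A$, and put $N=|A|\in[2rn,n]$. Give both classes the law $\nu_N$ on $A$, with independent errors of rate $p$ elsewhere. This ensemble has level $\chi$. By Lemma~\ref{le:cw} it satisfies (a) and (b), with $K$ depending on $p$, $\chi$ and $r$.

Since $\log\nu_N(\ell)$ is a quadratic function of $Y$, there is a number $u$ such that
\[
\nu_N(\ell)/\nu_N(\ell\oplus1_A)=\exp(u(2Y-1)).
\]
Here $u<0$, because otherwise $\E Y\ge1/2$. So (\ref{eq:overlap}) is at least
\[
2\nu_N(Y>1/2)=(2\kappa+o(1))/N .
\]
Sum over the pairs, divide by $C$, and use $N\le n$.
\end{proof}

If the rows of $M$ form a linear space, we may fix a nonzero row $v$ and pair each $x$ with $x\oplus v$. The error law is then the same for all classes. For a Sylvester--Hadamard matrix this gives $\Err\ge(2\kappa-o(1))/n$.

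Using two blocks in place of one gives a matching lower bound below the threshold.

\begin{theorem}\label{th:exponent}
Let $\chi\le\chi_c$ and all $e_i=p$. Suppose that $M$ has minimum distance exactly $2m$ and that $\log C=o(n)$. Set
\[
\Psi=\min_{0\le y\le1}\big[F_\beta(y)+F_\beta(1-y)\big].
\]
Hamming decoding has $\Err\le\exp(-m\Psi+o(n))$ on every regular ensemble of level $\chi$. On one such ensemble, every decoder has $\Err\ge\exp(-m\Psi-o(n))$.
\end{theorem}

\begin{proof}
At $\chi=\chi_c$ we have $\Psi=0$, so for the upper bound let $\chi<\chi_c$. By Theorem~\ref{th:inverse} we may assume weak coupling. Let $A$ be the set on which the true row differs from another row, and let $B$ be the event $\sum_{i\in A}L_i\ge|A|/2$. Lemma~\ref{le:cell} and (\ref{eq:super}) give
\[
\mu(B)\le\exp\Big(-\sum_iF_\beta(y_i)+o(n)\Big)
\]
for some $y$ with $\sum_{i\in A}y_i\ge|A|/2$. By Lemma~\ref{le:ks}, $F_\beta\ge0$ and
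\[
F_\beta(y)-F_\beta(1-y)=s(2y-1),
\]
where $s=(\alpha-\beta)(q-p)/(2pq)\ge0$. Thus $F_\beta(y)\ge\Psi/2+s(y-1/2)$. Summing over $A$ gives $\sum_iF_\beta(y_i)\ge m\Psi$, and a union bound over the rows proves the upper bound.

For the lower bound, take two rows at distance $2m$ and split their set $A$ into halves. Give every class independent copies of $\nu_m$ on the halves and independent errors elsewhere. If the halves have error fractions $y$ and $1-y$, then flipping $A$ exchanges these fractions and preserves the probability of the error vector. By (\ref{eq:overlap}),
\[
\Err\ge C^{-1}\nu_m(Y=y)\,\nu_m(Y=1-y).
\]
Apply (\ref{eq:ldp}) and optimize over $y$.
\end{proof}

\section{Negatively Correlated Base Classifiers}

For a single dependent pair with small error rates, negative correlation improves the ECOC error bound \cite{nguyen}. The following example shows that this does not carry over to a whole ensemble. It also shows that the condition $R\succeq I/K$ cannot be removed from (a), even at level $1+o(1)$.

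\begin{theorem}\label{th:negative}
Let $M$ be a Hadamard matrix of order $n=4m$, with $n$ large. There is an ensemble with common error rate $p+O(1/n)$, level $1+O(1/n)$, and $-O(1/n)\le c_{ij}\le0$ for $i\ne j$, on which every decoder has
\[
\Err\ge\Big(\frac{2p}{q-p}-o(1)\Big)\frac1n .
\]
\end{theorem}

\begin{proof}
Pair up the classes. For each pair, let $A$ be the $2m$ columns in which its rows differ, and let $A'$ consist of $2m-1$ other columns. Let $S$ and $S'$ count the errors in $A$ and $A'$. Put
\[
u=\lfloor2mp\rfloor,\quad k=m-u,\quad \omega=\frac{u}{(2m-1)k+2m}.
\]
For both classes, let $(S,S')$ equal $(u,u)$ with probability $1-\omega$ and $(m,u-1)$ with probability $\omega$. Given these counts, place the errors uniformly. By the choice of $\omega$, the two groups have the same error rate
\[
\bar e=\frac{u+\omega k}{2m}=\frac{u-\omega}{2m-1}=\omega(k+1)=p+O(1/n).
\]
Let the last classifier err independently with rate $\bar e$, and call the resulting law $\mu$.

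The quadratic function
\[
\big(S+kS'-(k+1)u\big)^2+(S'-u)(S'-u+1)
\]
is nonnegative on $\{0,1\}^n$ and vanishes exactly on the support of $\mu$. So every law with the same rates and correlations is carried by that support. There $\log\mu$ is affine in $L$. Hence (\ref{eq:gibbs}) applies, and $\mu$ has maximum entropy.

Since $\omega k<\bar e<1/2$ and $k\le m$, we have
\begin{align*}
\Var S&=\omega(1-\omega)k^2<2m\,\bar e(1-\bar e),\\
\Var S'&=\omega(1-\omega)<(2m-1)\,\bar e(1-\bar e),\\
\Cov(S,S')&=-\omega(1-\omega)k\in(-\bar e,0).
\end{align*}
By symmetry, the correlations within each group are equal, negative and $O(1/n)$. Those between the groups are negative and $O(1/n^2)$. It follows that $R\preceq(1+O(1/n))I$.

Finally, flipping $A$ preserves $\mu$ on the event $S=m$. So (\ref{eq:overlap}) is at least $\omega$, and $\Err\ge\omega/2=\bar e/(2k+2)$. Since $k=(q-p)n/4+O(1)$, the bound follows.
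\end{proof}

\section{Numerical Results}

Table~\ref{tab:threshold} evaluates (\ref{eq:threshold}). It also lists the level $(q-p)^{-2}$ at which the limiting coupling $b$ of $\nu_N$ reaches $4pq$, the critical point of the Curie--Weiss model. The condition of \cite{ekz} stops there, while part 1 of Theorem~\ref{th:main} continues up to $\chi_c$. The Bahadur bound corresponds to level $3$, and $\chi_c=3$ at $p\approx0.165$. More accurate classifiers tolerate less correlation: $\chi_c-1\sim2p\log(1/p)$ as $p\to0$.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|c|}\hline
$p$ & 0.01 & 0.05 & 0.10 & 0.15 & 0.20\\ \hline
$(q-p)^{-2}$ & 1.04 & 1.23 & 1.56 & 2.04 & 2.78\\
$\chi_c$ & 1.10 & 1.45 & 1.98 & 2.72 & 3.84\\ \hline
\end{tabular}
\caption{High-temperature limit and threshold}\label{tab:threshold}
\end{table}

For the first folds of CIFAR-10 and SVHN, \cite{nguyen} reports mean bit errors $0.0141$ and $0.0082$, for which $\chi_c$ is $1.14$ and $1.09$. The reported mean correlations exceed $0.2$ with $n=10$, so the largest eigenvalues exceed $2$. Our theorems are asymptotic and do not predict the error at this length. The comparison shows only that levels above the threshold occur in trained ensembles.

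\section{Conclusions and Future Works}

Exponential ECOC error bounds extend to all regular maximum entropy ensembles below the level $\chi_c$, and no further. Above that level, no code of linear distance and no decoder can guarantee error $o(1/n)$. We have not determined the best constant in this worst case. Future work also includes finding the threshold when the spectrum of $R$ is bounded away from zero but individual correlations are not small.

\appendix

This appendix contains the proofs of the five lemmas.

\begin{proof}[Proof of Lemma \ref{le:ks}]
With $s=q-p$,
\[
\alpha=(1-s^2)\frac{\operatorname{artanh}s}{s}=1-\sum_{k\ge1}\frac{2s^{2k}}{4k^2-1},
\]
which proves the claims about $\alpha$. The symmetry of $F_\alpha$ follows from
\begin{align*}
D(y\|p)-D(1-y\|p)&=(2y-1)\log(q/p),\\
(y-p)^2-(1-y-p)^2&=(2y-1)(q-p).
\end{align*}
So $F_\alpha'$ vanishes at $p$, $1/2$ and $q$. It has no other zeros, since $F_\alpha''(y)=1/(y(1-y))-\alpha/(pq)$ has at most two. As $F_\alpha(p)=0$ and $F_\alpha''(p)>0$, the function decreases to $0$ on $[0,p]$ and increases on $[p,1/2]$. Symmetry gives the rest.
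\end{proof}

\begin{proof}[Proof of Lemma \ref{le:cr}]
Let $L_{-i}$ denote all coordinates but the $i$th. Put $U=JZ$ and
\[
g_i(u)=\frac{d}{du}\log\E_\pi\exp(uZ_i).
\]
Given $L_{-i}$, the variable $Z_i$ has mean $g_i(a_i+U_i)$ and variance $g_i'(a_i+U_i)$ under $\mu$. We have $g_i(0)=0$ and $g_i'(0)=1$. On bounded intervals, the first three derivatives of $g_i$ are bounded and $g_i'$ is bounded away from zero, uniformly in $i$. Also
\begin{equation}\label{eq:U}
|U_i|\le K/\sqrt p,\qquad \E U_i=0,\qquad \E U_i^2\le\chi K\epsilon .
\end{equation}
Since $\E g_i(a_i+U_i)=\E Z_i=0$ and $g_i$ is increasing, $|a_i|\le K/\sqrt p$. Taylor's theorem and (\ref{eq:U}) then give $g_i(a_i)=O(\epsilon)$, so $a_i=O(\epsilon)$.

Define the scores
\[
T_i=\frac{\sigma_i(2L_i-1)}{\mu(L_i\mid L_{-i})}.
\]
Then $\E[T_i\mid L_{-i}]=0$ and $\E[T_iZ_i\mid L_{-i}]=1$, so $\E TZ^T=I$. The covariance matrix of $T-R^{-1}Z$ is therefore $\E TT^T-R^{-1}$, which gives
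\begin{equation}\label{eq:cr}
\E TT^T\succeq R^{-1}.
\end{equation}
For the diagonal entries, Taylor's theorem and (\ref{eq:U}) give
\[
\E T_i^2=\E\big[1/g_i'(a_i+U_i)\big]=1+O(\epsilon).
\]

For $i\ne j$, condition on the other $n-2$ coordinates. Let $f_{xy}$ be the conditional law of $(L_i,L_j)$, with marginals $f_{x\cdot}$ and $f_{\cdot y}$. Its log odds ratio is $v=J_{ij}/(\sigma_i\sigma_j)$. Put $\delta=f_{00}f_{11}-f_{01}f_{10}$, so that $f_{x\cdot}f_{\cdot y}=f_{xy}-(-1)^{x+y}\delta$. The conditional mean of $T_iT_j/(\sigma_i\sigma_j)$ is
\begin{align*}
&\sum_{x,y}(-1)^{x+y}\frac{f_{x\cdot}f_{\cdot y}}{f_{xy}}=-\delta\sum_{x,y}\frac1{f_{xy}}\\
&\quad=-(f_{00}+f_{11})(1-e^{-v})-(f_{01}+f_{10})(e^{v}-1)\\
&\quad=-v+O(v^2).
\end{align*}
Thus $\E T_iT_j=-J_{ij}+O(J_{ij}^2)$. Since $\sum_jJ_{ij}^2\le K\epsilon$, the symmetric matrix $\E TT^T-(I-J)$ has absolute row sums $O(\epsilon)$, and hence norm $O(\epsilon)$. Now apply (\ref{eq:cr}).
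\end{proof}

\begin{proof}[Proof of Lemma \ref{le:cell}]
Put $\tau=\epsilon^{1/4}$. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $J$ with eigenvalue greater than $\tau$. Its rank $d$ is at most $\tau^{-2}\sum_{i,j}J_{ij}^2\le K\tau^2n$. By Lemma~\ref{le:cr}, the matrix $J_+=\Pi J\Pi$ satisfies
\[
J\preceq J_++\tau I,\qquad 0\preceq J_+\preceq(\beta+O(\epsilon))I .
\]
We have $|Z|\le\rho:=\sqrt{n/p}$. The ball of radius $\rho$ in the range of $\Pi$ can be covered by at most $(3/\tau)^d=\exp(O(\tau n))$ balls of radius $\tau\rho$. Partition $B$ according to the first ball that contains $\Pi Z$, and let $B'$ be the part of largest $\mu$-measure.

By convexity, $\Pi w$ lies in the ball of $B'$. So on $B'$ we have $|\Pi Z-\Pi w|\le2\tau\rho$, and therefore
\[
Z^TJZ\le w^TJ_+w+O(\tau n)\le\beta|w|^2+O(\tau n).
\]
Also $a\cdot Z=O(\epsilon n)$. The exponent in (\ref{eq:ising}) has mean zero under $\pi$, so $\mathcal N\ge1$ by Jensen's inequality. Summing (\ref{eq:ising}) over $B'$ and multiplying by the number of parts proves the lemma.
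\end{proof}

\begin{proof}[Proof of Lemma \ref{le:apriori}]
Put $Q=R-I$ and
\[
G=I-R^{-1}=Q-QR^{-1}Q .
\]
The rows of $Q$ have squared length at most $K^2/n$, and $\|R^{-1}\|\le K$. So all entries of $G$ are at most $K_0/n$ in absolute value.

Section~\ref{se:coupled} applies with row sum bound $2K_0$ and $\epsilon=2K_0/n$. In the notation of the proof of Lemma~\ref{le:cr}, we get $a_i=O(1/n)$ and $\E U_i^2=O(1/n)$. Hoeffding's inequality gives
\[
\pi(|U_i|>n^{-1/10})\le2\exp(-\Omega(n^{4/5})).
\]
By Theorem~\ref{th:transfer}, whose error term is now $O(n^{3/4})$, a bound of the same form holds for $\mu$ when $n$ is large. Since $U_i$ is bounded,
\begin{equation}\label{eq:third}
\E|U_i|^3=O(n^{-11/10}).
\end{equation}

Write $g_i(a_i+u)=g_i(a_i)+g_i'(a_i)u+\phi_i(u)$, where $\phi_i(u)=O(u^2)$ and $\phi_i'(u)=O(|u|)$. For $j\ne i$, conditioning on $L_{-i}$ gives
\[
c_{ij}=g_i'(a_i)(JR)_{ij}+\E[\phi_i(U_i)Z_j].
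\]
The variable $V=U_i-J_{ij}Z_j$ is a function of $L_{-j}$, and $\E|\phi_i(U_i)-\phi_i(V)|=O(n^{-3/2})$. Conditioning on $L_{-j}$ and using H\"older's inequality with (\ref{eq:third}), we get
\begin{align*}
\E[\phi_i(V)Z_j]&=\E[\phi_i(V)g_j(a_j+U_j)]\\
&=O\big(\E[V^2(|a_j|+|U_j|)]\big)=O(n^{-11/10}).
\end{align*}
All entries of $JR$ are $O(1/n)$, and $g_i'(a_i)=1+O(1/n)$. Hence $JR=Q+\Delta$, where $\Delta$ has diagonal entries $O(1/n)$ and other entries $O(n^{-11/10})$. Multiplying on the right by $R^{-1}=I-G$ gives
\[
J=G+\Delta-\Delta G .
\]
Every entry of $\Delta G$ is $O(n^{-11/10})$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:cw}]
Let all $L_i$ equal one Bernoulli($p$) variable with probability $c$, and let them be independent otherwise. This strictly positive law has the prescribed moments. So $\nu_N$ is strictly positive, and it has the form (\ref{eq:ising}) by Lagrange multipliers. By uniqueness it is exchangeable. Since $\sum_iZ_i^2$ is affine in $Y$, its density with respect to $\pi$ is proportional to
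\[
\exp\Big(Nh_N(Y-p)+\frac{Nb_N(Y-p)^2}{2pq}\Big),
\]
where $J_{ij}=b_N/N$. The moment conditions are
\begin{equation}\label{eq:moments}
\E Y=p,\qquad N\,\E(Y-p)^2=\chi pq .
\end{equation}
They give $D(\nu_N\|\pi)+D(\pi\|\nu_N)=b_N(\chi-1)/2$, so $b_N\ge0$ if $\chi>1$. If $\chi=1$, then $\nu_N=\pi$ and $b_N=0$.

\emph{Limits of the parameters.} Put $\Phi_N(y)=F_{b_N}(y)-h_N(y-p)$. By Chebyshev's inequality, some value $y_N=p+O(N^{-1/2})$ has probability at least $1/(2N+2)$. Stirling's formula then gives
\begin{equation}\label{eq:stirling}
\log\nu_N(Y=y)=-N\big(\Phi_N(y)-\Phi_N(y_N)\big)+O(\log N).
\end{equation}
Hence $\Phi_N(y)\ge\Phi_N(y_N)-o(1)$ for every possible value $y$. Apply this at the two points $y_N\pm\lfloor Np/2\rfloor/N$. The sum of the two inequalities bounds $b_N$ from above, and the separate inequalities then bound $|h_N|$.

Pass to a subsequence along which $(h_N,b_N)\to(h,b)$. Then $p$ minimizes $F_b(y)-h(y-p)$ on $[0,1]$. So $h=0$, and $F_b(q)\ge0$ forces $b\le\alpha$. Now (\ref{eq:stirling}) gives (\ref{eq:ldp}) along the subsequence. By Lemma~\ref{le:ks}, the mass outside any neighborhood of $\{p,q\}$ is exponentially small. If $b<\alpha$, so is the mass outside any neighborhood of $p$.

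\emph{The variance.} We have $F_b''(p)=(1-b)/(pq)>0$. Choose a small closed interval $W\subset(0,1/2)$ around $p$ on which $\Phi_N''$ is bounded below by a positive constant for large $N$. The minimizer $y_N^*$ of $\Phi_N$ on $W$ tends to $p$. On $W$, Stirling's formula shows that $\nu_N(Y=y)$ is proportional to
\[
(1+O(1/N))\,(y(1-y))^{-1/2}\exp(-N\Phi_N(y)).
\]
Substitute $y=y_N^*+z/\sqrt N$. Then $N(\Phi_N(y)-\Phi_N(y_N^*))$ tends to $F_b''(p)z^2/2$ locally uniformly, and it is at least a fixed positive multiple of $z^2$ on all of $W$. By dominated convergence,
\[
N\Var(Y\mid Y\in W)\to pq/(1-b).
\]
Let $\omega_N=\nu_N(Y\notin W)$. By (\ref{eq:moments}), $\omega_N=O(1/N)$, and hence $\E[Y-p\mid Y\in W]=O(1/N)$. Up to an exponentially small amount, the mass outside $W$ lies in any prescribed neighborhood of $q$. So (\ref{eq:moments}) becomes
\[
\chi=\frac1{1-b}+\frac{(q-p)^2}{pq}\,N\omega_N+o(1).
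\]
If $b<\alpha$, then $N\omega_N\to0$, so $b=\beta$ and $\chi<\chi_c$. If $b=\alpha$, then $\chi\ge\chi_c$ and $N\omega_N\to\kappa$. In both cases $b=\min(\beta,\alpha)$. The limits do not depend on the subsequence, and the lemma follows.
\end{proof}

\end{document}
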